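\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Phibar}{\overline{\Phi}}

\begin{document}

\title{\bf Gaussian Tail Bounds for Permutation Tests in $L^q$ Spaces
and the Exponent $2+\sqrt3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Since Fisher, the tail of a permutation distribution has routinely been
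replaced by that of the Gaussian law with the same covariance. For
functional and operator valued data, the usual justifications are either
asymptotic or inflate the Gaussian by a constant factor, which raises a small
p-value to a fractional power. We determine, apart from a single exponent,
the $L^q$ norms for which neither concession is needed. If $q=2$ or
$2+\sqrt3<q<\infty$, the p-value of the paired or balanced two sample
permutation test is at most $C_q$ times the Gaussian p-value. This holds in
$L^q$ and in the Schatten class $S^q$, for every data set, sample size,
dimension and level. If $1\le q<2$, $2<q<2+\sqrt3$ or $q=\infty$, no such
constant exists, even for an equivalent norm. The sample sizes may differ by
order $n^{3/4}$, and this order is sharp. The result extends the
Eaton--Pinelis inequality to infinite dimensions. Its proof uses a centred
Kahane--Khintchine inequality, which also gives a valid test of level
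$\alpha$ from $O(\log(1/\alpha))$ evaluations of the norm.
\end{abstract}

\section{Introduction}

The permutation test and its Gaussian approximation were born together.
\citet{Fisher1935} and \citet{Pitman1937} used the first to justify the
second, and the two agree for large samples at a fixed level
\citep{Hoeffding1952}. \citet{Efron1969} and \citet{EatonEfron1970} studied
what survives for a fixed sample far out in the tail. For independent random
signs on the real line, the answer is an inequality conjectured by
\citet{Eaton1974} and proved by \citet{Pinelis1994}: the exact tail never
exceeds a universal multiple of the Gaussian tail with the same variance.

The question has practical weight when the observations are curves or
covariance operators. A single permutation may then cost a singular value
decomposition, and multiple testing calls for very small p-values.
\citet{KMS2020} therefore proposed to bound the permutation tail
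analytically, using Kahane--Khintchine inequalities for balanced signs in
commutative and non-commutative $L^q$ spaces. They observed that the universal
constant in the exponent of such a bound can destroy the power of the test,
and they recovered the power by fitting a beta distribution to a few
permutations. That step gives up the finite sample guarantee. One would like
a bound that needs no such repair, namely
\begin{equation}\label{eq:goal}
\Prob(\norm{S}\ge t)\le C\,\Prob(\norm{G}\ge t)\qquad\text{for all }t\ge0,
\end{equation}
where $S$ is the permuted difference of means, $G$ is Gaussian with exactly
the covariance of $S$, and $C$ depends only on the space. A constant in this
position is no worse than a Bonferroni correction for $C$ tests.

In this article, we prove \eqref{eq:goal} for paired and balanced designs in
commutative and non-commutative $L^q$ spaces when
\begin{equation}\label{eq:adm}
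q=2\qquad\text{or}\qquad 2+\sqrt3<q<\infty .
\end{equation}
We disprove it for every other $q\in[1,\infty]$ except $q=2+\sqrt3$, which we
leave open. Thus Gaussian calibration is always valid up to a constant factor
in the Hilbert--Schmidt norm and the 4-Schatten norm. It can be arbitrarily
anti-conservative in the trace norm, the operator norm, the uniform norm and
also in $L^3$. These results are stated in Section~\ref{sec:two}, together
with a rigorous counterpart of the empirical beta transform.
Section~\ref{sec:k} treats $k$ samples and randomized blocks.

Earlier work on \eqref{eq:goal} concerns independent signs and Euclidean
norms. On the line, \citet{BGH2001} gave a short proof and
\citet{BentkusDz2015} found the best constant. \citet{Pinelis1994} covered
$\R^d$ when the covariance is the identity, and \citet{CLT2022} covered an
arbitrary covariance in the plane. We know of no published dimension-free
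result for an arbitrary covariance, even in Hilbert space. If $G$ may be
multiplied by a constant, comparisons of tails and of convex functions hold in
every normed space \citep{KW1992,vanHandel2025}, but this again puts a
constant in the exponent. Moderate deviation theorems keep the covariance
exact but restrict the level and the data \citep{FangKoike2022}. Other routes
to fast permutation p-values include \citet{He2019} and \citet{DDM2025}.

We follow the strategy of Eaton and Pinelis, which is to compare truncated
power moments and then pass to tails; see also \citet{Pinelis1998}. Both steps
need new arguments here. The first rests on a fourth order differential
inequality along lines in $L^q$, which is the source of the number
$2+\sqrt3$. The second classically uses log-concavity of the Gaussian tail,
which fails for general norms. We replace it by combining the inequalities of
\citet{Ehrhard1983} and \citet{NSV2003}. Matrices are reached through a
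theorem of \citet{Heinavaara2025}, and dependent signs through a coupling of
\citet{TZB2015}. All proofs are in the appendices.

\section{Two sample testing}\label{sec:two}

\subsection{Univariate data}

The following notation applies in any real normed space. The data
$X_1,\dots,X_n$ are fixed and have mean $\bar X$. The $\eps_i$ are independent
Rademacher variables and the $g_i$ are independent standard normal variables.
In the \emph{paired design}, the $X_i$ are the within-pair differences and
\begin{equation}\label{eq:paired}
S=\sum_{i=1}^n\eps_iX_i,\qquad G=\sum_{i=1}^n g_iX_i,\qquad \kappa=1 .
\end{equation}
In the \emph{two sample design}, $n=m_1+m_2$ with $m_1,m_2\ge1$, the
permutation $\pi$ is uniform, and
\begin{equation}\label{eq:two}
\begin{gathered}
S=\frac1{m_1}\sum_{i\le m_1}X_{\pi(i)}-\frac1{m_2}\sum_{i>m_1}X_{\pi(i)},\\
G=\Bigl(\frac{n}{m_1m_2(n-1)}\Bigr)^{1/2}\sum_{i=1}^ng_i(X_i-\bar X),
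\qquad \kappa=1+\frac{(m_1-m_2)^4}{n^3}.
\end{gathered}
\end{equation}
In both designs $S$ and $G$ are centred and have the same covariance. The
effect of imbalance is already visible on the line.

\begin{theorem}[Univariate Data]\label{thm:uni}
There are universal constants $c,C>0$ such that, in the design
\eqref{eq:two}, the following hold.
\begin{enumerate}
\item[(a)] For all real data and all $t\ge0$,
$\Prob(|S|\ge t)\le C^{\kappa}\,\Prob(|G|\ge t)$.
\item[(b)] If $|m_1-m_2|\le n/2$, there are nonconstant real data and
$t\ge0$ with $\Prob(|S|\ge t)\ge c\,e^{c\kappa}\,\Prob(|G|\ge t)$.
\end{enumerate}
\end{theorem}

So the constant stays bounded when $|m_1-m_2|=O(n^{3/4})$, and this order
cannot be increased.

\subsection{Commutative $L^q$ Spaces}

We call $q$ \emph{admissible} if it satisfies \eqref{eq:adm}.

\begin{theorem}[Commutative $L^q$ Spaces]\label{thm:comm}
For each admissible $q$ there is $C_q<\infty$ such that, for all
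$X_1,\dots,X_n$ in any real $L^q$ space, in both designs \eqref{eq:paired} and
\eqref{eq:two},
\[
\Prob(\norm{S}_{L^q}\ge t)\le C_q^{\,\kappa}\;\Prob(\norm{G}_{L^q}\ge t)
\qquad\text{for all }t\ge0 .
\]
\end{theorem}

Let $T_0$ be the observed value of $\norm S$ and let
$\hat p=\Prob(\norm G\ge T_0)$, computed given the data. The theorem says
that the exact permutation p-value is at most $C_q^\kappa\hat p$. Hence
$\Prob(\hat p\le\alpha)\le C_q^\kappa\alpha$ for every $\alpha$ under the null
hypothesis of exchangeability, or of independent symmetric differences in the
paired design. No moments are assumed. For $q=2$, $\hat p$ is the tail of a
weighted sum of $\chi^2_1$ variables, with weights given by one
eigendecomposition.

\begin{theorem}[The Other Exponents]\label{thm:fail}
Let $1\le q<2$, $2<q<2+\sqrt3$ or $q=\infty$. In the paired design, and also
in the two sample design with $m_1=m_2$, the ratio
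$\E\norm S^p/\E\norm G^p$ is unbounded as $p$ ranges over $[1,\infty)$ and
the data range over the finite dimensional spaces $\ell^q_d$. In particular,
\eqref{eq:goal} fails in $L^q[0,1]$ for every $C$.
\end{theorem}

\begin{remark}[On the number $2+\sqrt3$]
Write $h(t)=\norm{y+tx}_{L^q}^q$ with $q>3$. In the tail, the summand $x$ sees
an exponential tilt $e^{h}$. A sign and a normal variable first differ in the
fourth moment, so what matters is the sign of
\[
e^{-h}(e^h)''''=h'^4+6h'^2h''+3h''^2+4h'h'''+h''''.
\]
Only $4h'h'''$ can be negative. It is limited by
$h'''^2\le\frac{q-2}{q-3}h''h''''$, and the other terms always absorb it
exactly when $4\frac{q-2}{q-3}\le6+2\sqrt3$, that is, when $q\ge2+\sqrt3$.
\end{remark}

The failure cannot be repaired by a change of norm. For a Banach space $\X$,
let $p_\X$ be the supremum of its types and $q_\X$ the infimum of its cotypes.

\begin{corollary}\label{cor:renorm}
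Suppose that \eqref{eq:goal} holds with one constant for all paired data, or
for all balanced two sample data, in an infinite dimensional Banach space
$\X$. Then $p_\X=2$, and either $q_\X=2$ or $2+\sqrt3\le q_\X<\infty$. In
particular, \eqref{eq:goal} fails for every equivalent norm on $C[0,1]$, and
on $L^q[0,1]$ for $q$ as in Theorem~\ref{thm:fail}.
\end{corollary}

\subsection{Non-Commutative $L^q$ Spaces}

For a matrix or a compact operator $A$, let $\norm A_{S^q}$ be the $\ell^q$
norm of its singular values. The classification is unchanged.

\begin{theorem}[Non-Commutative $L^q$ Spaces]\label{thm:nc}
For each admissible $q$ there is $C_q<\infty$ such that, for all real or
complex matrices $X_1,\dots,X_n$ of any common size, and for all operators in
$S^q$, in both designs \eqref{eq:paired} and \eqref{eq:two},
\[
\Prob(\norm{S}_{S^q}\ge t)\le C_q^{\,\kappa}\;\Prob(\norm{G}_{S^q}\ge t)
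\qquad\text{for all }t\ge0 .
\]
For $q$ as in Theorem~\ref{thm:fail}, there is no such constant.
\end{theorem}

\begin{remark}[On constants]\label{rem:const}
The constants $C_q$ produced by the proofs are large, but a bound with no
unspecified constant is available. Let $q>2+\sqrt3$, taking $q=4$ in a Hilbert
space, and let $\gamma$ be the integer in \eqref{eq:gamma}. In the paired
design,
\[
\Prob(\norm S\ge t)\le\inf_{s<t^q}\frac{\E(\norm G^q-s)_+^\gamma}{(t^q-s)^\gamma}.
\]
For two balanced samples the same holds with $G/(1-n^{-1/2})$ in place of $G$.
\end{remark}

\subsection{An Empirical Beta Adjustment}

For $q\ne2$ the law of $\norm G$ has no simple form, and one would like to
extrapolate its tail from a few draws. The Kahane--Khintchine inequality does
this on the scale of $\norm G$ itself. In high dimensions that scale is far
larger than the fluctuations of $\norm G$. The next inequality works on the
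scale of the fluctuations. For even $q$ it is a case of the inequality for
polynomials of \citet{NSV2003}.

\begin{theorem}[Centred Kahane--Khintchine Inequality]\label{thm:ckk}
Let $1<q<\infty$ and $\bar q=\max\{q,2\}$. There is $K_q<\infty$ with the
following property. If $y,x_1,\dots,x_n$ lie in $L^q$ or $S^q$ and
$Q=\norm{y+\sum_ig_ix_i}^q$, then for all $c\in\R$, $u>0$ and $\lambda\ge1$,
\[
\Prob\bigl(|Q-c|>K_q\lambda^{\bar q}u\bigr)\le\Prob\bigl(|Q-c|>u\bigr)^{\lambda}.
\]
\end{theorem}

Taking $u=e\,\E|Q-c|$ shows that all moments of $|Q-c|$ are comparable,
uniformly in the centre $c$. Combining the theorem with \eqref{eq:goal} gives
a finite sample counterpart of the empirical beta transform of
\citet{KMS2020}. Here $\mathrm B$ is the beta function.

\begin{corollary}\label{cor:beta}
In the setting of Theorem~\ref{thm:comm} or~\ref{thm:nc}, with $q$ admissible,
draw $r\ge2$ independent copies $G_1,\dots,G_r$ of $G$. Let $\hat c$ and
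$\hat u$ be the midrange and half the range of
$\norm{G_1}^q,\dots,\norm{G_r}^q$. Then, for $\lambda\ge1$,
\[
\Prob\bigl(\norm S^q>\hat c+K_q\lambda^q\hat u\bigr)\le
C_q^{\,\kappa}\,\frac{\mathrm B(\lambda+2,r-1)}{\mathrm B(2,r-1)} .
\]
\end{corollary}

For $\lambda=r$ the last ratio is $(r+1)/\binom{2r}{r}$. A test of level
$\alpha$ thus needs $r=O(\log(1/\alpha))$ evaluations of the norm, where a
Monte Carlo permutation test needs about $1/\alpha$.

\section{$k$ sample testing}\label{sec:k}

\subsection{Pairwise and Global Tests}

The bounds above are uniform in the level. The adjusted values
$\min\{1,C_q^\kappa\hat p\}$ of the $\binom k2$ pairwise comparisons can
therefore be passed to the Bonferroni or Holm correction, however large $k$
is. The synchronized global statistic of \citet{KMS2020} applies one vector of
balanced signs to all pairs of samples. If the pairwise norms are combined in
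$\ell^q$, it is a two sample statistic in an $\ell^q$ direct sum. Such a sum
is again contained in an $L^q$ space or a Schatten class, so
Theorems~\ref{thm:comm} and~\ref{thm:nc} bound its permutation tail with a
constant free of $k$.

\subsection{Randomized Blocks}

Suppose that two treatments are permuted independently within each of several
blocks. Block $b$ has $n_b$ observations, and $S_b,G_b,\kappa_b$ are given by
\eqref{eq:two}. Weights for the blocks can be absorbed into the data.

\begin{theorem}[Block Designs]\label{thm:block}
For each admissible $q$ there is $C_q<\infty$ such that, for all data and all
$y$ in $L^q$ or $S^q$, and all $t\ge0$,
\[
\Prob\Bigl(\Bigl\lVert y+\sum_bS_b\Bigr\rVert\ge t\Bigr)\le
C_q^{\,\kappa^*}\,\Prob\Bigl(\Bigl\lVert y+\sum_bG_b\Bigr\rVert\ge t\Bigr),
\qquad \kappa^*=1+\sum_{b:\,n_b>2}\kappa_b .
\]
\end{theorem}

The shift $y$ is useful in more complex designs. If labels are permuted only
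within prespecified disjoint pairs of exchangeable units, then every linear
statistic has the form $y+\sum_i\eps_ix_i$, and $\kappa^*=1$.

\section{Discussion}

Whether a Gaussian p-value can stand in for a permutation p-value with no
condition on the data depends on the norm. In $L^q$ and $S^q$ the answer
changes at $q=2+\sqrt3$, with Hilbert space as an isolated case below that
value. The negative results are worst case statements. They show that Gaussian
calibration in the trace norm or the uniform norm needs some assumption on the
data, and they do not conflict with the good empirical behaviour reported by
\citet{KMS2020}.

We have not decided the case $q=2+\sqrt3$. There the exponent $\gamma$ in our
proof becomes infinite and the gain in our counterexample vanishes. We also do
not know the best constants $C_q$, or whether the dependence on the number of
balanced blocks in Theorem~\ref{thm:block} is needed.

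\appendix

\section{Inequalities}

We write $\phi$, $\Phi$ and $\Phibar=1-\Phi$ for the standard normal density,
distribution function and tail. We use the elementary bounds
$e^{-2z^2}\le\Phibar(z)\le\frac12e^{-z^2/2}$ for $z\ge1$. In this appendix,
$C$ is a constant that depends at most on $q$, unless stated otherwise, and
may change from line to line.

\subsection{Planar Sections}

The positive results use only one property of the norm.

\begin{definition}
Let $1<q<\infty$. A real normed space $\X$ \emph{has $L^q$ planes} if for all
$x,y\in\X$ there is a finite measure $\nu$ on the unit circle of $\R^2$ such
that
\begin{equation}\label{eq:plane}
h(t):=\norm{y+tx}^q=\int|a+tb|^q\,d\nu(a,b)\qquad\text{for all }t\in\R .
\end{equation}
\end{definition}

\begin{theorem}[\citealp{Heinavaara2025}]\label{thm:hein}
For Hermitian matrices $A,B$ and $1\le q<\infty$, the real span of $A$ and $B$
with the $S^q$ norm is linearly isometric to a subspace of a real $L^q$ space.
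\end{theorem}

\begin{proposition}\label{prop:planes}
The spaces $L^q$ and $S^q$ have $L^q$ planes. A Hilbert space has $L^q$ planes
for every $q$.
\end{proposition}

\begin{proof}
In $L^q$, weight the underlying measure by $(x^2+y^2)^{q/2}$ and push it
forward by the map $(y,x)/(x^2+y^2)^{1/2}$. A Euclidean plane is isometric to
the span of two independent normal variables in $L^q$. Hermitian matrices are
covered by Theorem~\ref{thm:hein}. General matrices reduce to them through
$A\mapsto\bigl(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\bigr)$, which
multiplies the norm by $2^{1/q}$. For operators, approximate $x$ and $y$ in
$S^q$ by operators of finite rank. The associated measures have bounded mass,
because $\int|a|^qd\nu$ and $\int|b|^qd\nu$ are the $q$th powers of the two
norms. Any weak limit point satisfies \eqref{eq:plane}.
\end{proof}

\subsection{Khintchine-type Inequalities}

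In this subsection, $2+\sqrt3<q<\infty$ and $\X$ has $L^q$ planes. Put
\begin{equation}\label{eq:gamma}
\theta=\Bigl(\frac{2}{3+\sqrt3}\cdot\frac{q-2}{q-3}\Bigr)^{1/2},\qquad
\gamma=\Bigl\lceil\frac{12}{1-\theta}\Bigr\rceil,\qquad
F(x)=(\norm x^q-s)_+^\gamma ,
\end{equation}
where $s\in\R$ is arbitrary. Since $2/(3+\sqrt3)=1-1/\sqrt3$, the condition
$q>2+\sqrt3$ says exactly that $\theta<1$. The function $F$ is convex and
nonnegative.

\begin{lemma}\label{lem:diff}
Let $x,y\in\X$ and $f(t)=F(y+tx)$. Then $f\in C^3$, $f'''$ is locally
absolutely continuous, and there is a function $D\ge0$ such that almost
everywhere
\[
f''''\ge\frac{1-\theta}{2}\,fD,\qquad 0\le f''\le fD^{1/2},\qquad
|f'''|\le6fD^{3/4}.
\]
\end{lemma}

\begin{proof}
Write $(q)_j=q(q-1)\cdots(q-j+1)$. As $q>3$, the function $h$ in
\eqref{eq:plane} is $C^3$, with
\[
h''=(q)_2\int|a+tb|^{q-2}b^2\,d\nu,\qquad
h'''=(q)_3\int\operatorname{sgn}(a+tb)|a+tb|^{q-3}b^3\,d\nu .
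\]
By Tonelli's theorem, $h'''$ is locally absolutely continuous and
$h''''=(q)_4\int|a+tb|^{q-4}b^4\,d\nu\ge0$ almost everywhere. The
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
h'''^2\le\frac{q-2}{q-3}\,h''h''''.
\end{equation}
The regularity of $f=(h-s)_+^\gamma$ follows because $\gamma\ge12$. Almost
everywhere on $\{h\le s\}$, $f$ and its first four derivatives vanish, and we
put $D=0$ there. On $\{h>s\}$, put
\[
v_j=\frac{\gamma h^{(j)}}{h-s},\qquad V=v_1^4+6v_1^2v_2+3v_2^2,\qquad D=V+v_4 .
\]
Note that $v_2,v_4\ge0$. The numbers $c_j=(\gamma)_j/\gamma^j$ lie in
$[1-6/\gamma,1]$ for $j\le4$, and
\begin{align*}
f''/f&=v_2+c_2v_1^2,\\
f'''/f&=v_3+3c_2v_1v_2+c_3v_1^3,\\
f''''/f&=v_4+c_2(4v_1v_3+3v_2^2)+6c_3v_1^2v_2+c_4v_1^4 .
\end{align*}
By the arithmetic--geometric mean inequality, $V\ge(6+2\sqrt3)v_1^2v_2$.
Together with \eqref{eq:cs}, this gives
\[
4|v_1v_3|\le4\Bigl(\frac{q-2}{q-3}\,v_1^2v_2v_4\Bigr)^{1/2}
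\le2\theta(Vv_4)^{1/2}\le\theta D .
\]
Hence $f''''/f\ge(1-6/\gamma-\theta)D\ge\frac12(1-\theta)D$. The bound on
$f''$ follows from $(v_2+v_1^2)^2\le V$. Finally $|v_1|\le D^{1/4}$ and
$v_2\le D^{1/2}$, while $|v_3|\le2D^{3/4}$ by \eqref{eq:cs} and
$(q-2)/(q-3)<4$. This gives the bound on $f'''$.
\end{proof}

The positivity of $f''''$ lets us replace a sign by a normal variable. The
surplus in Lemma~\ref{lem:diff} also pays for a perturbation of the sign.

\begin{lemma}\label{lem:step}
Let $0\le\mu\le1$. Suppose that $\E\xi=0$, $|\xi|\le2$,
$|\E\xi^2-1|\le\mu^2$, and that $\xi$ can be coupled with a Rademacher
variable $\eps$ so that $\E|\xi-\eps|\le\mu$. Then, for all $x,y\in\X$,
\[
\E F(y+\xi x)\le(1+C\mu^4)\,\E F(y+gx).
\]
\end{lemma}

\begin{proof}
Let $f$ be as in Lemma~\ref{lem:diff}. The first three moments of $g$ and
$\eps$ agree. Taylor's formula and Tonelli's theorem therefore give
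\[
\E f(g)-\E f(\eps)=\int_\R W(t)f''''(t)\,dt,\qquad
W(t)=\tfrac1{12}\bigl[\E(|g|-|t|)_+^3-(1-|t|)_+^3\bigr].
\]
The function $z\mapsto(\sqrt z-|t|)_+^3$ is convex and not affine on
$(0,\infty)$. Applying Jensen's inequality to $g^2$ shows that $W(t)>0$ for
all $t$. As $W$ is continuous, $w_0=\min_{[-2,2]}W>0$, and
\begin{equation}\label{eq:gain}
\E f(\eps)+w_0\int_{-2}^2f''''\le\E f(g).
\end{equation}

Let $I_2=\int_{-2}^2f''$ and $I_3=\int_{-2}^2|f'''|$. The remainder
$f(t)-f(0)-tf'(0)-t^2f''(0)/2$ is $2I_3$-Lipschitz on $[-2,2]$, and
$0\le f''(0)\le I_2/4+I_3$. Thus
\[
\E f(\xi)-\E f(\eps)\le\tfrac12\mu^2f''(0)+2\mu I_3\le\mu^2I_2+3\mu I_3
\le\int_{-2}^2f\,\bigl(\mu^2D^{1/2}+18\mu D^{3/4}\bigr).
\]
By Young's inequality, the last bracket is at most
$\frac12w_0(1-\theta)D+C\mu^4$. Hence
\[
\E f(\xi)\le\E f(\eps)+w_0\int_{-2}^2f''''+C\mu^4\int_{-2}^2f .
\]
Now use \eqref{eq:gain} and $\int_{-2}^2f\le\E f(g)/\phi(2)$.
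\end{proof}

Removing the dependence between the permuted labels costs a dilation of
$1+O(n^{-1/2})$. By Lemma~\ref{lem:step}, this dilation can be traded for a
factor $1+O(1/n)$ per observation, and hence for a constant in total.

\begin{proposition}\label{prop:perm}
In the two sample design \eqref{eq:two}, for all data and all $y$ in $\X$,
\[
\E F(y+S)\le e^{C\kappa}\,\E F(y+G).
\]
\end{proposition}

\begin{proof}
Let $A=\pi(\{1,\dots,m_1\})$ and $\rho=m_1/n$, and put
\[
\xi_i=\frac{\mathbf 1_A(i)-\rho}{\sqrt{\rho(1-\rho)}},\qquad
x_i=\frac{X_i-\bar X}{\sqrt{m_1m_2}},\qquad G_0=\sum_ig_ix_i .
\]
Then $S=\sum_i\xi_ix_i$ and $G=(n/(n-1))^{1/2}G_0$. The function
$a\mapsto\E F(y+aG_0)$ is convex and even, so it suffices to prove the bound
with $G_0$ in place of $G$. Let $\mu_0=|m_1-m_2|/n+n^{-1/4}$, so that
$n\mu_0^4\le8\kappa$. Let $c_0>0$ be a small universal constant.

Suppose first that $\mu_0\ge c_0$, so that $n\le C\kappa$. Fix an outcome
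$\xi$, which has Euclidean length $\sqrt n$. The convex function
$z\mapsto F(y+\sum_iz_ix_i)$ is at least $F(y+S)$ on some closed half-space
containing $\xi$. That half-space has Gaussian measure at least
$\Phibar(\sqrt n)\ge e^{-2n}$. Hence $F(y+S)\le e^{2n}\E F(y+G_0)$.

Now suppose that $\mu_0<c_0$. We use the coupling of \citet{TZB2015}, adapted
to unequal samples. Let $J$ be binomial with parameters $n,\rho$ and
independent of $A$. Form $A'$ from $A$ by adding $(J-m_1)_+$ or deleting
$(m_1-J)_+$ uniformly chosen elements. Given $J$, the set $A'$ is uniform of
size $J$, so the $\mathbf 1_{A'}(i)$ are independent Bernoulli$(\rho)$
variables. Put $v=n\rho(1-\rho)$ and
$j_0=\E(J-m_1)_+=\E(m_1-J)_+\le\sqrt v/2$. Then $\Prob(i\in A'\mid A)$ equals
$1-j_0/m_1$ for $i\in A$ and $j_0/m_2$ otherwise. In both cases,
\[
\E[\mathbf 1_{A'}(i)-\rho\mid A]=\eta\,(\mathbf 1_A(i)-\rho),\qquad
\eta=1-j_0/v\ge1-1/(2\sqrt v).
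\]
So $\xi_i=\E[\xi_i'\mid A]$, where the variables
$\xi_i'=(\mathbf 1_{A'}(i)-\rho)/(\eta\sqrt{\rho(1-\rho)})$ are independent.
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E F(y+S)\le\E F\Bigl(y+\sum_i\xi_i'x_i\Bigr).
\end{equation}
Each $\xi_i'$ is centred and has variance $\eta^{-2}=1+O(\mu_0^2)$. It takes
two values $1+O(\mu_0)$ and $-1+O(\mu_0)$, each with probability
$\frac12+O(\mu_0)$. If $c_0$ is small enough, Lemma~\ref{lem:step} applies
with $\mu$ a universal multiple of $\mu_0$. Replacing the $\xi_i'$ by the
$g_i$ one at a time, conditionally on the other variables, costs a factor
$(1+C\mu_0^4)^n\le e^{8C\kappa}$.
\end{proof}

\subsection{Regularity of Gaussian Tails}

In this subsection, $1<q<\infty$, $\bar q=\max\{q,2\}$ and $\X$ has $L^q$
planes. Let $\mathsf N$ be the standard Gaussian measure on $\R^n$. We use two
known results.

\begin{theorem}[\citealp{Ehrhard1983}]\label{thm:ehr}
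For nonempty closed convex sets $A,B\subset\R^n$ of positive measure and
$0<a<1$,
\[
\Phi^{-1}\bigl(\mathsf N(aA+(1-a)B)\bigr)\ge
a\,\Phi^{-1}(\mathsf N(A))+(1-a)\,\Phi^{-1}(\mathsf N(B)).
\]
\end{theorem}

\begin{theorem}[\citealp{NSV2003}; in this form \citealp{Fradelizi2009}]
\label{thm:nsv}
Let $A\subset\R^n$ be a Borel set and let $\lambda>1$. Let $A_\lambda$ be the
union of all line segments $I$ with $|A\cap I|>|I|/\lambda$, where $|\cdot|$
is length. Then $1-\mathsf N(A_\lambda)\le(1-\mathsf N(A))^\lambda$.
\end{theorem}

\begin{lemma}[A Remez Inequality]\label{lem:remez}
Let $h$ be as in \eqref{eq:plane}, and let $c\in\R$, $u>0$ and $\lambda\ge1$.
If $|h-c|\le u$ on a subset of $[0,1]$ of measure at least $1/\lambda$, then
$|h-c|\le K_q\lambda^{\bar q}u$ on $[0,1]$, where $K_q\ge1$ depends only on
$q$.
\end{lemma}

\begin{proof}
Let $l=1/(4\lambda)$. For every $t_0\in\R$ and every interval
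$J\subset[0,1]$ of length $l$, we claim that
\begin{equation}\label{eq:doubling}
\int_0^1|t-t_0|^{q-2}\,dt\le Cl^{1-\bar q}\int_J|t-t_0|^{q-2}\,dt .
\end{equation}
For $q\ge2$, let $d=\max_J|t-t_0|\ge l/2$. Then $|t-t_0|\le d+1\le3d/l$ on
$[0,1]$, and $|t-t_0|\ge d/2$ on a quarter of $J$, which proves the claim. For
$q<2$, let $d=\max_{[0,1]}|t-t_0|$. The right integral is at least
$ld^{q-2}$. The left one is at most $Cd^{q-2}$, as one sees by treating
$d\ge2$ and $d<2$ separately.

Choose points $t_1<t_2<t_3<t_4$ in $[0,1]$, with gaps at least $l$, at which
$|h-c|\le u$. By convexity, $-2u/l\le h'(t_2)\le h'(t_3)\le2u/l$. For $t<t'$,
\[
h'(t')-h'(t)=q(q-1)\int_{b\ne0}|b|^q\int_t^{t'}|z+a/b|^{q-2}\,dz\,d\nu(a,b).
\]
So \eqref{eq:doubling} gives
$h'(1)-h'(0)\le Cl^{1-\bar q}(h'(t_3)-h'(t_2))\le Cl^{-\bar q}u$. Thus
$|h'|\le Cl^{-\bar q}u$ on $[0,1]$, and we integrate from $t_2$.
\end{proof}

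Fix $y,x_1,\dots,x_n\in\X$ and let $Q(z)=\norm{y+\sum_iz_ix_i}^q$, viewed as a
random variable on $(\R^n,\mathsf N)$.

\begin{proposition}\label{prop:ckk}
For all $c\in\R$, $u>0$ and $\lambda\ge1$,
$\Prob(|Q-c|>K_q\lambda^{\bar q}u)\le\Prob(|Q-c|>u)^\lambda$.
\end{proposition}

\begin{proof}
The case $\lambda=1$ is trivial. Let $A=\{|Q-c|\le u\}$. On any segment,
parametrized by $[0,1]$, $Q$ has the form \eqref{eq:plane}. By
Lemma~\ref{lem:remez}, $|Q-c|\le K_q\lambda^{\bar q}u$ on $A_\lambda$. Apply
Theorem~\ref{thm:nsv}.
\end{proof}

Proposition~\ref{prop:ckk} controls the tail only on a logarithmic scale.
Ehrhard's inequality turns this into control up to constant factors.

\begin{proposition}\label{prop:tail}
Suppose that some $x_i\ne0$, and let $\gamma\ge1$. If
$\Prob(Q\ge w)\le\Phibar(2)$, then there is $s<w$ such that
\[
\E(Q-s)_+^\gamma\le C\,(w-s)^\gamma\,\Prob(Q\ge w),
\]
where $C$ depends only on $q$ and $\gamma$.
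\end{proposition}

\begin{proof}
The function $Q$ is convex and unbounded, and by \eqref{eq:plane} it is
strictly convex in some coordinate. Its distribution function is therefore
continuous, and strictly increasing above $\inf Q$. By Theorem~\ref{thm:ehr}
applied to sublevel sets, $u\mapsto\Phi^{-1}(\Prob(Q\le u))$ is concave. Its
inverse $\psi:\R\to(\inf Q,\infty)$ is convex and strictly increasing, and $Q$
has the law of $\psi(g)$. Let $\psi'$ be the right derivative and let
$\Delta(z)=\psi(z)-\psi(0)$.

Let $z\ge z_0\ge1$. By convexity $\psi(0)-\psi(-z_0)\le\Delta(z_0)$, so
\[
\Prob\bigl(|Q-\psi(0)|>\Delta(z_0)\bigr)\le2\Phibar(z_0)\le e^{-z_0^2/2}.
\]
Proposition~\ref{prop:ckk} with $\lambda=16z^2/z_0^2$ gives
\[
\Prob\bigl(Q>\psi(0)+K_q\lambda^{\bar q}\Delta(z_0)\bigr)\le e^{-8z^2}
\le\Phibar(2z),
\]
that is, $\Delta(2z)\le K_q(4z/z_0)^{2\bar q}\Delta(z_0)$. Convexity also
gives $\psi'(z)\le\Delta(2z)/z$ and $\Delta(z_0)\le z_0\psi'(z_0)$. Therefore
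\begin{equation}\label{eq:psi}
\psi'(z)\le K_q(4z/z_0)^{2\bar q}\,\psi'(z_0)\qquad(z\ge z_0\ge1).
\end{equation}

Write $w=\psi(z_1)$, so that $z_1\ge2$. Take $z_0=z_1-1/z_1$ and
$s=\psi(z_0)$. Then $w-s\ge\psi'(z_0)/z_1$. For $z=z_0+v/z_1$ with $v\ge0$, we
have $z/z_0\le1+v$, and \eqref{eq:psi} yields
\[
\psi(z)-s\le\frac{v}{z_1}\psi'(z)\le C(1+v)^{2\bar q+1}(w-s).
\]
Also $\phi(z)\le\phi(z_0)e^{-vz_0/z_1}\le e\,\phi(z_1)e^{-v/2}$. Hence
\[
\E(Q-s)_+^\gamma\le C(w-s)^\gamma\,\frac{\phi(z_1)}{z_1}
\int_0^\infty(1+v)^{(2\bar q+1)\gamma}e^{-v/2}\,dv .
\]
Finally, $\phi(z_1)/z_1\le2\Phibar(z_1)=2\Prob(Q\ge w)$.
\end{proof}

\section{Proofs of main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
By Proposition~\ref{prop:planes}, the space has $L^q$ planes. If $q=2$, it is
a Hilbert space and has $L^4$ planes, and we use the exponent $4$ below. So
assume $q>2+\sqrt3$, and let $\gamma$ and $F$ be as in \eqref{eq:gamma}. Write
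$S=\sum_bS_b$ and $G=\sum_bG_b$.

Replace the $S_b$ by the $G_b$ one at a time. If $n_b=2$, then $S_b$ and $G_b$
have the laws of $\eps x$ and $gx$ for one vector $x$, and
Lemma~\ref{lem:step} applies with $\mu=0$. For the other blocks use
Proposition~\ref{prop:perm}. This gives, for every $s$,
\begin{equation}\label{eq:moment}
\E(\norm{y+S}^q-s)_+^\gamma\le e^{C(\kappa^*-1)}\,\E(\norm{y+G}^q-s)_+^\gamma .
\end{equation}
If $G=0$ then $S=0$, and there is nothing to prove. If
$\Prob(\norm{y+G}\ge t)>\Phibar(2)$, the claim holds once
$C_q\ge1/\Phibar(2)$. Otherwise, take $s<t^q$ from
Proposition~\ref{prop:tail} with $w=t^q$. By Markov's inequality and
\eqref{eq:moment},
\[
\Prob(\norm{y+S}\ge t)\le\frac{\E(\norm{y+S}^q-s)_+^\gamma}{(t^q-s)^\gamma}
\le Ce^{C(\kappa^*-1)}\,\Prob(\norm{y+G}\ge t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:uni}(a), \ref{thm:comm},
\ref{thm:nc} and Remark~\ref{rem:const}]
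The paired design consists of blocks of size two, so $\kappa^*=1$. The two
sample design is a single block, so $\kappa^*\le2\kappa$. The upper bounds
therefore follow from Theorem~\ref{thm:block}. The last sentence of
Theorem~\ref{thm:nc} follows from Theorem~\ref{thm:fail}, proved below, by
taking diagonal matrices. For paired data, Remark~\ref{rem:const} is
\eqref{eq:moment} with Markov's inequality. For balanced samples, first apply
\eqref{eq:jensen}. In that case it holds for every even $n$, with
$\xi_i'=\eps_i/\eta$ and $\eta\ge1-n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uni}(b)]
Let $\beta=|m_1-m_2|/n$, so that $\kappa=1+n\beta^4$. For bounded $\kappa$
take $t=0$. We may thus assume that $n\beta^4$ is large and that $m_1<m_2$.
Let the data consist of $nb=\lfloor n/4\rfloor$ ones and $n-nb$ zeros, and put
$a=m_1/n=(1-\beta)/2$. Then $S$ is a positive multiple of $H-nab$, where $H$
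is hypergeometric with variance $n^2\sigma^2/(n-1)$ and
$\sigma^2=a(1-a)b(1-b)$. Let $Z$ be a centred normal variable with this
variance.

For integers $j=nab+nx$ with $0\le x\le1/40$, Stirling's formula gives
$\Prob(H=j)\ge cn^{-1/2}e^{-nI(x)}$. Here
$I(x)=\sum(p\pm x)\log(1\pm x/p)$, with the plus sign for $p=ab$ and
$p=(1-a)(1-b)$, and the minus sign for $p=a(1-b)$ and $p=(1-a)b$. Expanding,
\[
I(x)=\frac{x^2}{2\sigma^2}-\frac{x^3}6
\Bigl(\frac1{a^2}-\frac1{(1-a)^2}\Bigr)\Bigl(\frac1{b^2}-\frac1{(1-b)^2}\Bigr)
+O(x^4)\le\frac{x^2}{2\sigma^2}-c\beta x^3+Cx^4 .
\]
So there are universal $c_1,c_2>0$ with
$I(x)\le x^2/(2\sigma^2)-c_2\beta^4$ on $[c_1\beta,2c_1\beta]$. In this range,
the density of $Z$ within distance one of $nx$ is at most
$Cn^{-1/2}e^{-nx^2/(2\sigma^2)}$. Summing over $j$ gives
\[
\Prob(H-nab\ge c_1\beta n)\ge c\,e^{c_2n\beta^4}\,
\Prob(c_1\beta n\le Z\le2c_1\beta n).
\]
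Since $\beta\sqrt n$ is large, the last probability is at least
$\frac14\Prob(|Z|\ge c_1\beta n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Inequality \eqref{eq:goal} integrates to $\E\norm S^p\le C\E\norm G^p$, and
$L^q[0,1]$ contains every $\ell^q_d$ isometrically. So only the statement
about moments needs proof.

It suffices to treat the paired design. Given paired data $x_1,\dots,x_M$,
take $m_1=m_2=n/2$, with $X_i=nx_i/2$ for $i\le M$ and $X_i=0$ otherwise. As
$n\to\infty$, the first $M$ balanced signs become independent. The moments of
$\norm S$ and $\norm G$ therefore converge to those of the paired design.

For $q<2$, take the unit vector basis of $\ell^q_d$. Then $\norm S^q=d$, while
$\norm G^q/d\to\E|g|^q<1$ with convergence of all moments. The ratio tends to
$(\E|g|^q)^{-p/q}$ as $d\to\infty$, and this is unbounded in $p$. The case
$q=\infty$ follows, because $\ell^1_d$ embeds isometrically in
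$\ell^\infty_{2^d}$. From now on $2<q<2+\sqrt3$.

\medskip\noindent\emph{Step 1: a bad line.}
For $M,L>0$ and $\beta\in\R$, let
\[
h(t)=M\bigl(|1+t|^q-1\bigr)+L\bigl(|1+\beta t/(qL)|^q-1\bigr).
\]
Then $h(t)=\norm{u+tv}^q-\norm u^q$ for some $u,v\in\ell^q_2$, and $h$ is
analytic near $0$. As $L\to\infty$, its first four derivatives at $0$ tend to
\[
h_1=Mq+\beta,\quad h_2=Mq(q-1),\quad h_3=(q-2)h_2,\quad h_4=(q-2)(q-3)h_2 .
\]
Choose $M$ and $\beta$ so that $h_1=-(q-2)/(3+\sqrt3)$ and
$h_2=h_1^2/\sqrt3$. Then
\begin{align*}
h_1^4+6h_1^2h_2+3h_2^2+4h_1h_3+h_4
&=h_2\bigl[(6+2\sqrt3)h_1^2+4(q-2)h_1+(q-2)(q-3)\bigr]\\
&=h_2(q-2)\Bigl(\frac{q-2}{\sqrt3}-1\Bigr)<0 .
\end{align*}
We can thus fix $L$ so that $f=e^h$ satisfies $\omega:=-f''''(0)/12>0$. Note
that $f(0)=1$ and $f''(0)>0$. Constants below may depend on $q$ and $h$.

\medskip\noindent\emph{Step 2: the data.}
Since $q<4$, we can fix exponents $4<a_1<a_2<2q/(q-2)$. Let $\delta\to0$, and
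put $N=\lceil\delta^{-a_1}\rceil$, $p=\delta^{-a_2}$ and $R=p/q$. Then
\begin{equation}\label{eq:scales}
N\delta^4\to\infty,\qquad N/p\to0,\qquad \tau:=\delta p^{1/2-1/q}\to0 .
\end{equation}
In $\ell^q_{1+2N}=\R\oplus(\ell^q_2)^N$, define the unit vector
\[
w_0=\bigl((1-N\norm u^q/R)^{1/q},\,R^{-1/q}u,\dots,R^{-1/q}u\bigr).
\]
For $1\le i\le N$, let $w_i$ equal $R^{-1/q}v$ in the $i$th copy of $\ell^q_2$
and zero elsewhere. Let $\zeta$ be a further standard normal variable. For
$\xi=\eps$ or $\xi=g$, put
$Y_\xi=\zeta w_0+\delta\sqrt p\sum_{i=1}^N\xi_iw_i$, so that
\begin{equation}\label{eq:Y}
\norm{Y_\xi}^p=|\zeta|^p\Bigl(1+\frac1R\sum_{i=1}^N
h\bigl(\delta\sqrt p\,\xi_i/\zeta\bigr)\Bigr)^{R}.
\end{equation}
Replacing $\zeta$ in $Y_\eps$ by a normalized sum of many new signs gives a
paired statistic $S$ whose Gaussian counterpart has the law of $Y_g$. By the
central limit theorem and Fatou's lemma, it suffices to show that
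$\E\norm{Y_\eps}^p/\E\norm{Y_g}^p\to\infty$. Put $\Gamma=(p/e)^{p/2}$, the
maximum of $z^pe^{-z^2/2}$ over $z>0$, and
\[
\Lambda=\log\E f(\delta\eps)=\log\Bigl(1+\tfrac12f''(0)\delta^2
+\tfrac1{24}f''''(0)\delta^4+O(\delta^6)\Bigr).
\]

\medskip\noindent\emph{Step 3: a lower bound for signs.}
Let $H=\sum_ih(\delta\eps_i)$. The function
$a\mapsto\E\norm{w_0+a\sum_i\eps_iw_i}^p$ is convex and even, so it is
nondecreasing for $a\ge0$. Restricting to $\sqrt p-1\le\zeta\le\sqrt p$ in
\eqref{eq:Y} therefore gives
$\E\norm{Y_\eps}^p\ge c\,\Gamma\,\E(1+H/R)^R$. As $|H|\le CN\delta\le R/2$, we
have $(1+H/R)^R\ge e^{H-H^2/R}$.

Let $\E^*$ denote expectation under the law with density $e^{H-N\Lambda}$.
Under this law the summands of $H$ are independent, bounded by $C\delta$, and
of mean $O(\delta^2)$. Thus
$\E^*H^2\le C(N^2\delta^4+N\delta^2)\le CN^2\delta^4$. By Jensen's inequality
and \eqref{eq:scales},
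\begin{equation}\label{eq:lower}
\E\norm{Y_\eps}^p\ge c\,\Gamma\exp\bigl(N\Lambda-\E^*H^2/R\bigr)
=\Gamma\exp\bigl(N\Lambda-o(N\delta^4)\bigr).
\end{equation}

\medskip\noindent\emph{Step 4: an upper bound for Gaussians.}
Let $|g|_2^2=\sum_{i\le N}g_i^2$ and $\mathcal E=\{|g|_2^2\le16p\}$. Then
$\Prob(\mathcal E^c)\le2^{N/2}e^{-4p}\le e^{-3p}$. Since $q>2$,
\[
\norm{Y_g}\le|\zeta|+C\tau|g|_2 ,
\]
and so $(\E\norm{Y_g}^{2p})^{1/(2p)}\le\sqrt{2p}+C\tau\sqrt{N+2p}\le2\sqrt p$.
By the Cauchy--Schwarz inequality, $\mathcal E^c$ contributes at most
$(2\sqrt p)^pe^{-3p/2}\le\Gamma$ to $\E\norm{Y_g}^p$. On
$\mathcal E\cap\{|\zeta|\le\sqrt p/2\}$ we have
$\norm{Y_g}\le(\frac12+o(1))\sqrt p\le\sqrt{p/e}$, so this event also
contributes at most $\Gamma$.

On the remaining event, $d=\delta\sqrt p/\zeta$ satisfies $|d|\le2\delta$, and
\eqref{eq:Y} gives
\begin{equation}\label{eq:prod}
\norm{Y_g}^p\le|\zeta|^p\prod_{i=1}^Nf(dg_i)\,\mathbf 1\{|g_i|\le4\sqrt p\}.
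\end{equation}
We claim that, uniformly in $|d|\le2\delta$,
\begin{equation}\label{eq:trunc}
\E\bigl[f(dg_1);\,|g_1|\le4\sqrt p\bigr]
=1+\tfrac12f''(0)d^2+\tfrac18f''''(0)d^4+O(\delta^6).
\end{equation}
On $|g_1|\le\delta^{-1/2}$, Taylor's formula gives the right side, the odd
terms vanishing by symmetry. On $\delta^{-1/2}<|g_1|\le4\sqrt p$,
\[
h(dg_1)\le C(1+|\delta g_1|^q)\le C+C\tau^qg_1^2\le C+g_1^2/4,
\]
so this range contributes $O(e^{-1/(4\delta)})$. This proves
\eqref{eq:trunc}.

Write $|\zeta|=\sqrt p\,(1+z)$ with $z\ge-\frac12$. Then
$|d^2-\delta^2|\le C\delta^2|z|$. Since $\frac18-\frac1{24}=\frac1{12}$, the
logarithm of \eqref{eq:trunc} is at most
$\Lambda-\omega\delta^4+C\delta^6+C\delta^2|z|$. Moreover,
$|\zeta|^pe^{-\zeta^2/2}\le\Gamma e^{-pz^2/2}$. By \eqref{eq:prod}, the
remaining event contributes at most
\[
\Gamma e^{N(\Lambda-\omega\delta^4+C\delta^6)}
\int_\R\sqrt p\;e^{CN\delta^2|z|-pz^2/2}\,dz
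\le C\,\Gamma e^{N(\Lambda-\omega\delta^4+C\delta^6)+CN^2\delta^4/p}.
\]
As $\Lambda\sim f''(0)\delta^2/2$, this bound is much larger than $\Gamma$.
Using \eqref{eq:scales} once more,
\[
\E\norm{Y_g}^p\le\Gamma\exp\bigl(N\Lambda-(\omega-o(1))N\delta^4\bigr).
\]
Together with \eqref{eq:lower}, this shows that the ratio of moments is at
least $\exp((\omega-o(1))N\delta^4)$, which tends to infinity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:renorm}]
By the theorem of \citet{MP1976}, for $q=p_\X$ and for $q=q_\X$, the space
$\X$ contains every $\ell^q_d$ with distortion arbitrarily close to $1$. For
fixed $p$ and fixed data, such embeddings change the ratio
$\E\norm S^p/\E\norm G^p$ by a factor arbitrarily close to $1$. By
Theorem~\ref{thm:fail}, both $p_\X\in[1,2]$ and $q_\X\in[2,\infty]$ must lie
in $\{2\}\cup[2+\sqrt3,\infty)$. These indices do not change under an
equivalent norm. They equal $\min\{q,2\}$ and $\max\{q,2\}$ for $L^q[0,1]$
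with $q<\infty$, and $1$ and $\infty$ for $C[0,1]$ and $L^\infty[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ckk} and Corollary~\ref{cor:beta}]
The theorem is Proposition~\ref{prop:ckk} together with
Proposition~\ref{prop:planes}. For the corollary we may assume that $G\ne0$,
so that $\norm G^q$ has a continuous law. The mass $U$ that this law puts
outside $[\hat c-\hat u,\hat c+\hat u]$ is the sum of the two outer spacings
of $r$ uniform variables. It therefore has the $\mathrm{Beta}(2,r-1)$
distribution. Given $G_1,\dots,G_r$, Theorem~\ref{thm:comm} or~\ref{thm:nc},
followed by Theorem~\ref{thm:ckk}, bounds the probability in question by
$C_q^\kappa U^\lambda$. Taking expectations finishes the proof.
\end{proof}

\end{document}
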